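\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Covariance-Intersection-based Distributed Kalman Filtering: A Square-Root Law for the Price of Unknown Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much accuracy distributed Kalman filtering gives up by treating the correlations among nodes as unknown. The plant is time-invariant, with spectral radius $\rho\geq1$ and $\nu$ eigenvalues on or outside the unit circle, and the sensors are of finitely many types. The graph varies arbitrarily, subject to a known latency $H$ within which every node is reached by a collectively detectable set of sensors. The benchmark is the optimal estimator that uses every measurement the network can deliver. We give a local rule for the covariance intersection (CI) weights that loses at most a factor $\exp(4\sqrt{(\nu-1)H\ln2\ln\rho}+O(\ln H))$ against this benchmark at every node, for any number of nodes. Conversely, for the plant $A=\rho I_n$ with $\rho>1$, we construct periodic networks on which such a loss appears in the covariance reported by every linear fusion rule that is valid for all cross-covariances. The exponent is asymptotically exact for $n=2$, including the constant $4$, and is tight within a factor of five for every $n\geq2$. The proposed filter converges periodically when the period of the graph divides its epoch length. Long periods cannot be avoided in general: on suitable line networks, constant weights lose a factor exponential in $H$, and weights of period $T$ lose a factor exponential in $H/T$.
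\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, covariance intersection (CI), periodic weights, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}
The estimates held by the nodes of a sensor network share process noise and reuse the same measurements. Their errors are therefore correlated, and tracking the correlations requires global knowledge. Covariance intersection (CI) \cite{Julier} avoids this task by producing a covariance bound that is valid whatever the correlations are. Combining it with local Kalman filters gives CI-based distributed Kalman filtering \cite{Battistelli}, in which each node keeps one estimate, communicates once per sample, and knows an upper bound on its own error covariance. The caution has a cost. Each fusion discounts the information that passes through it, and in a large network a measurement passes through many fusions before it reaches a distant node.

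The qualitative theory of this filter is well developed. Boundedness under collective observability and strong connectivity was proved in \cite{Battistelli}. Invertibility of the plant was relaxed in \cite{He}, and detectability was treated in \cite{Li}. For time-invariant systems, \cite{Qian} proved convergence to the solution of a coupled Riccati equation, and pointed out that the available bounds say little about how performance depends on the weights. Hu, Chen, Sun and Yu \cite{Hu}, whose paper is the starting point here, proved node-wise boundedness on time-varying graphs and periodic convergence in periodic systems. On the design side, \cite{He} and \cite{Wang} optimized the weights at each step. CI is optimal for a single fusion of two estimates \cite{Reinhardt}, but stepwise optimality does not imply optimality at later times \cite{Ajgl}. These works leave two questions unanswered. 1) The Gramian arguments behind the stability results lose a fixed factor per hop. Is the resulting exponential loss due to the proofs, to the weights, or to the unknown correlations themselves? 2) In \cite{Hu}, periodicity is imposed on the filter by the system. Can it be introduced on purpose to improve accuracy?

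Let $H$ be the latency of the network. For time-invariant plants and finitely many sensor types, this paper makes the following contributions.
\begin{itemize}
\item For general time-varying graphs, a local weight rule that knows $H$ keeps the loss against the optimal estimator below $\exp(O(\sqrt H))$ (Theorem 1). For $A=\rho I_n$ with $\rho>1$ and $n\geq2$, no conservative linear fusion rule improves this order of the reported covariance in the worst case over networks. For $n=2$ the leading constant is optimal as well (Theorem 2).
\item For periodic graphs, the proposed filter converges periodically if its epoch length is a multiple of the period (Theorem 3). On suitable line networks with an unstable plant, all weights of period $T$ lose $\exp(\Omega(H/T))$, and all constant weights lose $\exp(\Omega(H))$ (Theorems 4 and 5).
\end{itemize}

\textbf{Notations:} $\Tr(\cdot)$, $\|\cdot\|$, $\oplus$ and $\Ex[\cdot]$ are the trace, the Euclidean or spectral norm, the direct sum and the expectation. Symmetric matrices are compared in the Loewner order, and $\|y\|_X^2\triangleq y^\tp Xy$. The $a$th unit vector is $e_a$, and $\dist(y,\mathcal F)$ is the distance from $y$ to a subspace $\mathcal F$. The letters $c$ and $c'$ stand for positive constants that depend only on the model defined below and may change from line to line. Asymptotic notation refers to $H\to\infty$ with the model fixed.

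\section{Problem Formulation}
\subsection{System description}
The plant and its $N$ sensors are
\begin{align}
x(k)&=Ax(k-1)+w(k-1),\label{plant}\\
z_i(k)&=C_ix(k)+v_i(k),\label{sensor}
\end{align}
where $x(k)\in\mathbb R^n$. The white noises $w$ and $v_i$ and the initial state are Gaussian and mutually independent, with covariances $Q>0$, $R_i>0$ and $P_0>0$. A node with $C_i=0$ only relays. Communication follows a deterministic sequence of directed graphs $\mathbb G(k)$, and $\mathbb I_i(k)$ is the set of nodes that node $i$ hears at time $k$.

\begin{assumption}
One has $i\in\mathbb I_i(k)$ for all $i$ and $k$. The pairs $(C_i,R_i)$ belong to a fixed finite set $\mathcal C$, and $A$ has spectral radius $\rho\geq1$.
\end{assumption}

Assumption 1 is in force throughout. We call $(A,Q,P_0,\mathcal C)$ the \emph{model}. A \emph{network} is a choice of $N$, of the sensors from $\mathcal C$, and of the graphs. The matrix $A$ may be singular.

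Let $\mathcal R_i(t,k)$ be the set of nodes whose measurement at time $t$ can reach node $i$ by time $k$. Thus $\mathcal R_i(k,k)=\mathbb I_i(k)$ and
\begin{equation}
\mathcal R_i(t,k)=\bigcup_{j\in\mathbb I_i(k)}\mathcal R_j(t,k-1),\quad 1\leq t<k.\label{reach}
\end{equation}
Because of the self-loops, this set grows as $t$ decreases. Let $P_i^*(k)$ be the conditional covariance of $x(k)$ given all $z_j(t)$ with $1\leq t\leq k$ and $j\in\mathcal R_i(t,k)$. It is attained by forwarding every measurement over every link, and no distributed estimator has a smaller error covariance.

\begin{definition}
Node $i$ is \emph{$H$-detectable} at time $k>H$ if the sensors in $\mathcal R_i(k-H,k)$, taken together, form a detectable pair with $A$. The network has \emph{latency} $H$ if this holds for all $i$ and all $k>H$.
\end{definition}

For collectively detectable sensors on a fixed strongly connected graph, the diameter is a latency.

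\subsection{CI-based distributed Kalman filtering}
The filter of \cite{Battistelli,Hu} runs as follows at node $i$.

Step 0 (Initialization). Set $\hat x_i(0|0)=\Ex[x(0)]$ and $\hat P_i(0|0)=P_0$.

Step 1 (Local Estimation). Apply one Kalman prediction and one update with $z_i(k)$ to the previous fused pair. The result $(x_i(k|k),P_i(k|k))$ satisfies $P_i(k|k)=\mathcal K_i(\hat P_i(k-1|k-1))$, where
\begin{equation}
\mathcal K_i(X)\triangleq\big((AXA^\tp+Q)^{-1}+C_i^\tp R_i^{-1}C_i\big)^{-1}.
\end{equation}

Step 2 (Information Exchange). Collect the local pairs of the nodes in $\mathbb I_i(k)$.

Step 3 (Information Fusion). Choose weights $\pi_{ji}(k)\geq0$ that are supported on $j\in\mathbb I_i(k)$ and sum to one, and set
\begin{align}
\hat P_i(k|k)^{-1}&=\textstyle\sum_j\pi_{ji}(k)P_j(k|k)^{-1},\label{ci}\\
\hat x_i(k|k)&=\hat P_i(k|k)\textstyle\sum_j\pi_{ji}(k)P_j(k|k)^{-1}x_j(k|k).\nonumber
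\end{align}

The main lower bound covers a larger class of filters.

\begin{definition}
A \emph{conservative filter} replaces Step 3 by $\hat x_i(k|k)=\sum_{j\in\mathbb I_i(k)}G_jx_j(k|k)$ with $\sum_jG_j=I$. It reports a matrix $\hat P_i(k|k)$ such that
\[
\hat P_i(k|k)\geq\textstyle\sum_{j,l}G_jX_{jl}G_l^\tp
\]
for every block matrix $[X_{jl}]\geq0$ with $X_{jj}=P_j(k|k)$. The gains and the bounds may be designed with knowledge of the whole network, including its future graphs.
\end{definition}

\begin{remark}
CI is conservative \cite{Julier,Battistelli}. By induction on $k$, the true error covariance of a conservative filter lies between $P_i^*(k)$ and $\hat P_i(k|k)$. Every upper bound below therefore applies to the true error too.
\end{remark}

\subsection{Problems of interest}
Define the \emph{loss} of a filter on a network as
\begin{equation}
\Gamma\triangleq\limsup_{k\to\infty}\max_i\frac{1+\Tr(\hat P_i(k|k))}{1+\Tr(P_i^*(k))}\geq1.
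\end{equation}
The added ones discount the gain from averaging many identical sensors, which can make $P_i^*(k)$ arbitrarily small. The \emph{price of unknown correlations} is
\begin{equation}
\Gamma^*(H)\triangleq\sup_{\substack{\text{networks of}\\ \text{latency }H}}\ \inf_{\substack{\text{conservative}\\ \text{filters}}}\Gamma .
\end{equation}
Two problems are addressed:
\begin{itemize}
\item Determine the growth of $\Gamma^*(H)$, and attain it with locally computed CI weights.
\item Determine the loss when the weights are required to be periodic or constant.
\end{itemize}

\begin{remark}
The relation to earlier work is as follows. i) \cite{Battistelli,He,Li,Qian,Hu} establish boundedness or convergence, in several cases for time-varying plants. Here the plant is time-invariant, and the filter is compared with the optimum over all choices of weights. ii) Ranking neighbors by the age of their information is the idea of the freshness indices in \cite{Mitra}, and the labels used below resemble vector clocks \cite{Mattern}. The new ingredient of the rule is that ages are deliberately coarsened, so that few fusions are needed. iii) Definition 2 describes filters with one estimate per node and completely unknown cross-covariances. Observers that route substates separately \cite{Mitra} and rules that assume a correlation structure \cite{Noack} are outside this class.
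\end{remark}

\section{The General Time-Varying Case}
Let $\mathcal U$ be the invariant subspace of $A^\tp$ belonging to the eigenvalues of modulus at least one, and let $\nu\triangleq\dim\mathcal U$. Let $\tilde{\mathcal O}_j$ be the column space of $[C_j^\tp,A^\tp C_j^\tp,\cdots,(A^\tp)^{n-1}C_j^\tp]$, and put
\[
\mathcal O_j\triangleq\tilde{\mathcal O}_j\cap\mathcal U,\qquad
\mathcal F_i(t,k)\triangleq\textstyle\sum_{j\in\mathcal R_i(t,k)}\mathcal O_j .
\]
These subspaces are invariant under $A^\tp$, hence under its spectral projectors. Node $i$ is $H$-detectable at time $k$ exactly when $\mathcal F_i(k-H,k)=\mathcal U$. For each sensor type, fix an orthonormal basis $\mathcal B_j$ of $\mathcal O_j$.

\subsection{Weight design}
The rule uses the time $k$, the number $H$, and an \emph{epoch length} $T$ with $n\leq T\leq H$. Sensors announce their information once per epoch. A node copies a single neighbor unless another neighbor holds an announcement that the first one lacks.

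A \emph{label} is a pair $(b,s)$, where $b$ belongs to some $\mathcal B_j$ and the \emph{stamp} $s$ is a positive integer. For a list $\mathcal L$ of labels, let $\mathcal S_s(\mathcal L)$ be the span of its vectors with stamp at least $s$. To \emph{reduce} a list, scan it in order of decreasing stamp and keep each label whose vector is linearly independent of those already kept. This preserves every $\mathcal S_s$ and leaves at most $\nu$ labels. Put $s_k\triangleq\lfloor(k-H)/T\rfloor$, and define the \emph{score}
\begin{equation}
\varphi_k(\mathcal L)\triangleq\nu(s_k-1)+\textstyle\sum_{s\geq s_k}\dim\mathcal S_s(\mathcal L).\label{score}
\end{equation}
For a reduced list with no stamp below $s_k$, the score is a sum over $\nu$ places. An occupied place contributes its stamp, and a vacant place contributes $s_k-1$.

Each node starts with an empty list $\hat{\mathcal L}_i(0)$ and performs two additional steps.

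Step 1$'$ (Labeling). Delete from $\hat{\mathcal L}_i(k-1)$ the labels with stamp below $s_k$. If $T$ divides $k$, add $(b,k/T)$ for every $b\in\mathcal B_i$. Reduce the result to obtain $\mathcal L_i(k)$, and send it with the local pair.

Step 3$'$ (Selection). Select the node $j\in\mathbb I_i(k)$ with the largest score $\varphi_k(\mathcal L_j(k))$, breaking ties by index. Go through the other nodes of $\mathbb I_i(k)$ in index order, and select each one whose list raises the score of the union of the lists selected so far. Let $\hat{\mathcal L}_i(k)$ be the reduced union. If $m$ nodes have been selected, use
\begin{equation}
\pi_{ji}(k)=\frac{1-\varepsilon_k}{m}\mathbf 1_{\{j\text{ selected}\}}+\varepsilon_k\mathbf 1_{\{j=i\}}.\label{rule}
\end{equation}
Here $\varepsilon_k=T/(2H)$ if one of $k+1,\cdots,k+n-1$ is a multiple of $T$, and $\varepsilon_k=0$ otherwise.

A list has about the size of a covariance matrix. It does not depend on the measured values, so the weights are deterministic.

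\subsection{Accuracy analysis}
The analysis has two stages. Lemma 1 shows that the lists record all available information at the resolution of one epoch, and that a label is diluted only $O(H/T)$ times, however many hops it travels. Theorem 1 then compares the information certified by the labels with the optimum. Write
\[
\Xi\triangleq(H/T)^{n-1}4^{(\nu-1)H/T}.
\]

\begin{lemma}
Under the rule (\ref{rule}), the following hold on every network.

(a) $\mathcal S_s(\hat{\mathcal L}_i(k))=\mathcal F_i(sT,k)$ for $\max\{1,s_k\}\leq s\leq k/T$.

(b) Let $(b,s)\in\hat{\mathcal L}_i(k)$ have been created by node $j$, and put $d=k-sT$. Then $d<H+T$, and for all $\xi\in\mathcal O_j$,
\begin{equation}
\xi^\tp\hat P_i(k|k)\xi\leq c\,\Xi\textstyle\sum_{r=0}^{d}\|(A^\tp)^r\xi\|^2.\label{label}
\end{equation}
\end{lemma}

\begin{IEEEproof}
(a) Use induction on $k$. Deletion and reduction do not change $\mathcal S_s$ for $s\geq s_k$. Since $\mathcal O_j\subset\mathcal F_j(sT,k-1)$ when $sT<k$,
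\begin{equation}
\mathcal S_s(\mathcal L_j(k))=\begin{cases}\mathcal O_j,&sT=k,\\ \mathcal F_j(sT,k-1),&sT<k.\end{cases}\label{local}
\end{equation}
A neighbor that is not selected would enlarge none of the subspaces of the union. Hence $\mathcal S_s(\hat{\mathcal L}_i(k))$ is the sum of (\ref{local}) over $j\in\mathbb I_i(k)$, and (\ref{reach}) gives the claim.

(b) The inequality $s\geq s_k$ gives $d<H+T$. Trace the label back to its creation. This yields nodes $j=i_{sT-1},i_{sT},\cdots,i_k=i$ such that $i_t$ selects $i_{t-1}$ at time $t$, and the label belongs to both $\mathcal L_{i_{t-1}}(t)$ and $\hat{\mathcal L}_{i_t}(t)$. Denote the scores of these two lists by $a_t$ and $\hat a_t$, and let $m_t$ be the number of nodes selected by $i_t$ at time $t$.

The first selected list has score at least $a_t$, and each further selection adds at least one. Thus
\[
m_t\leq1+\hat a_t-a_t\leq2^{\hat a_t-a_t}.
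\]
Moreover $a_{t+1}\geq\hat a_t$. Indeed, new labels cannot lower (\ref{score}), and an increase of $s_t$ replaces one dimension by $\nu$. Therefore $\prod_tm_t\leq2^{\hat a_k-a_{sT}}$.

One place contributes $s$ to both $a_{sT}$ and $\hat a_k$. Each of the other $\nu-1$ places contributes at least $s-\lceil H/T\rceil-1$ to $a_{sT}$, and at most $\lfloor k/T\rfloor\leq s+\lceil H/T\rceil$ to $\hat a_k$. Consequently,
\[
\hat a_k-a_{sT}\leq(\nu-1)(2H/T+3).
\]
At most $3(n-1)H/T$ times in $[sT,k]$ have $\varepsilon_t>0$, and $1-\varepsilon\geq4^{-\varepsilon}$ on $[0,1/2]$. So $\prod_t(1-\varepsilon_t)\geq8^{1-n}$. The product $W$ of the weights along the path therefore satisfies $W^{-1}\leq c\,4^{(\nu-1)H/T}$.

By (\ref{ci}), a fused covariance is at most any input covariance divided by its weight. Also $\mathcal K_l(X)\leq AXA^\tp+Q$ for every node $l$. Applying these facts along the path gives
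\begin{multline}
W\hat P_i(k|k)\leq A^dP_j(sT|sT)(A^\tp)^d\\+\textstyle\sum_{r=0}^{d-1}A^rQ(A^\tp)^r.\label{transport}
\end{multline}

It remains to bound $P_j(sT|sT)$ on $\mathcal O_j$. The map $\mathcal K_j$ is monotone, and $\mathcal K_j(\eta X)\leq\eta\mathcal K_j(X)$ for $\eta\geq1$. At the $n-1$ times preceding $sT$, the self-weight of node $j$ is at least $T/(2H)$. Hence
\[
P_j(sT|sT)\leq(2H/T)^{n-1}\mathcal K_j^n(X)
\]
with $X=\hat P_j(sT-n|sT-n)$. The $n$-fold composition $\mathcal K_j^n(X)$ is the covariance of an ordinary Kalman filter after $n$ measurements of sensor $j$.

For $\xi\in\mathcal O_j$, the vector $(A^\tp)^{n-1}\xi$ lies in $\tilde{\mathcal O}_j$. So a linear combination of these $n$ measurements, with coefficients at most $c\|\xi\|$, differs from $\xi^\tp x(sT)$ only by noise from the same $n$ steps. By optimality of the Kalman filter, $\xi^\tp\mathcal K_j^n(X)\xi\leq c\|\xi\|^2$ for every $X$. Applying this to $(A^\tp)^d\xi\in\mathcal O_j$ in (\ref{transport}) proves (\ref{label}).
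\end{IEEEproof}

\begin{theorem}
Let Assumption 1 hold for the system (\ref{plant})--(\ref{sensor}), and let the CI weights be given by (\ref{rule}) with $n\leq T\leq H$. If node $i$ is $H$-detectable at a time $k\geq H+T$, then
\begin{equation}
\hat P_i(k|k)\leq cH^{5n}\,4^{(\nu-1)H/T}\rho^{2T}\big(P_i^*(k)+I\big)\label{relative}
\end{equation}
and
\begin{equation}
\Tr(\hat P_i(k|k))\leq c\,\Xi\textstyle\sum_{r=0}^{H+T}\|A^r\|^2.\label{absolute}
\end{equation}
No detectability is required of other nodes or at other times.
\end{theorem}

\begin{IEEEproof}
Write $\hat P=\hat P_i(k|k)$ and $P^*=P_i^*(k)$. Since $1\leq s_k\leq(k-H)/T$, Lemma 1(a) shows that the vectors of $\hat{\mathcal L}_i(k)$ form a basis of $\mathcal U$. Only finitely many bases can occur, so their coordinate functionals have norm at most $c$.

Let $E_0$ be the spectral projector of $A^\tp$ for the eigenvalues inside the unit circle. For each modulus $\sigma\geq1$ in the spectrum, let $E_\sigma$ be the projector for the eigenvalues of that modulus. By induction on $k$, every $\hat P_l(k|k)$ is at most the unconditional covariance of $x(k)$. Hence
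\begin{equation}
\|E_0\xi\|_{\hat P}^2\leq c\|\xi\|^2,\quad\xi\in\mathbb R^n.\label{stable}
\end{equation}
Expanding $\xi-E_0\xi$ in the basis and using (\ref{label}) proves (\ref{absolute}).

Next we bound $P^*$ from below. Fix $1\leq t\leq k$, and put $h=k-t$ and $\tilde{\mathcal F}=\sum_{j\in\mathcal R_i(t,k)}\tilde{\mathcal O}_j$. The space $\tilde{\mathcal F}^\perp$ is invariant under $A$ and is annihilated by $C_j$ for all $j\in\mathcal R_i(t,k)$. Split $w(t-1)$ into two independent Gaussian terms, the first having covariance $\lambda_{\min}(Q)$ times the orthogonal projector onto $\tilde{\mathcal F}^\perp$. That term affects no measurement available to node $i$ at time $k$. Therefore
\[
\|\xi\|_{P^*}^2\geq\lambda_{\min}(Q)\,\dist\big((A^\tp)^h\xi,\tilde{\mathcal F}\big)^2.
\]
Apply $E_\sigma$ and then the inverse of $(A^\tp)^h$ on the range of $E_\sigma$. This map sends $(A^\tp)^h\xi$ to $E_\sigma\xi$, sends $\tilde{\mathcal F}$ into $\mathcal F_i(t,k)$, and has norm at most $c(1+h)^{n-1}\sigma^{-h}$. Thus
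\begin{equation}
\dist(E_\sigma\xi,\mathcal F_i(t,k))\leq c(1+h)^{n-1}\sigma^{-h}\|\xi\|_{P^*}.\label{opt}
\end{equation}

Now expand $E_\sigma\xi=\sum_b\beta_bb$ in the basis, and consider a label $(b,s)$ of age $d=k-sT<2H$. If $d\geq T$, take $t=(s+1)T$ in (\ref{opt}). By Lemma 1(a), $\mathcal F_i(t,k)$ is spanned by basis vectors other than $b$, so $|\beta_b|\leq c\,\dist(E_\sigma\xi,\mathcal F_i(t,k))$. If $d<T$, use $|\beta_b|\leq c\|\xi\|$. In both cases,
\begin{equation}
|\beta_b|\leq cH^{n-1}\sigma^{T-d}\|\xi\|_{P^*+I}.\label{coef}
\end{equation}
The vector $E_\sigma b$ lies in the space $\mathcal O_j$ of the node that created the label. So (\ref{label}) gives $\|E_\sigma b\|_{\hat P}^2\leq c\,\Xi H^{2n-1}\sigma^{2d}$. Since $E_\sigma\xi=\sum_b\beta_bE_\sigma b$, it follows from (\ref{coef}) that
\[
\|E_\sigma\xi\|_{\hat P}^2\leq c\,\Xi H^{4n-3}\rho^{2T}\|\xi\|_{P^*+I}^2.
\]
The triangle inequality over the moduli $\sigma$, together with (\ref{stable}), yields (\ref{relative}).
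\end{IEEEproof}

In (\ref{relative}), the factor $4^{(\nu-1)H/T}$ is the cost of fusing, and $\rho^{2T}$ is the cost of waiting for the next epoch. Balancing them gives a square root.

\begin{corollary}
For every model and all large $H$, there is a $T$ for which the rule (\ref{rule}) satisfies
\begin{equation}
\ln\Gamma\leq4\sqrt{(\nu-1)H\ln2\ln\rho}+c\ln H\label{upper}
\end{equation}
on every network of latency $H$. The same bound holds for $\ln\Gamma^*(H)$.
\end{corollary}

\begin{IEEEproof}
In (\ref{relative}), take $T=n$ if $\nu=1$, and $T=H$ if $\rho=1$. Otherwise take $T=\lceil\sqrt{(\nu-1)H\ln2/\ln\rho}\,\rceil$.
\end{IEEEproof}

\subsection{Lower bound analysis}
The \emph{isotropic model} has $A=\rho I_n$ with $\rho>1$, and $Q=P_0=I$. Each of its sensors measures a subset of the coordinates, possibly empty, with unit noise covariance. Here $\nu=n$.

The next theorem shows that (\ref{upper}) is sharp. Its proof first replaces a conservative filter by a random walk that runs backward in time. A small loss forces the walk to find recent measurements with sufficient probability. The networks are built so that the routes to different coordinates cross many times, and at each crossing they must share one unit of weight.

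\begin{theorem}
For the isotropic model with $n=2$,
\begin{equation}
\lim_{H\to\infty}\frac{\ln\Gamma^*(H)}{\sqrt{H\ln2\ln\rho}}=4.\label{sharp}
\end{equation}
For the isotropic model with any $n\geq2$,
\begin{equation}
\sqrt{\tfrac23}-o(1)\leq\frac{\ln\Gamma^*(H)}{\sqrt{(n-1)H\ln2\ln\rho}}\leq4+o(1).\label{general}
\end{equation}
The lower bounds are realized by periodic networks in which each node hears at most one other node at a time.
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Corollary 1.

\emph{1) The backward walk.} On networks of the stated kind, Lemma A.1 in the Appendix associates weights $\pi_{ji}(t)$ with every conservative filter. Given $(i,k)$, set $J_{k+1}=i$ and
\begin{equation}
\Pr(J_t=j\mid J_{t+1}=l)=\pi_{jl}(t),\quad t=k,\cdots,1.\label{walk}
\end{equation}
Fix a coordinate $a$. Let $\alpha$ be the least value of $k-t$ for which node $J_t$ measures coordinate $a$, with $\alpha=\infty$ if there is none. Lemma A.2 with $y(t)=\rho^{t-k}e_a$ gives
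\begin{equation}
1/\Tr(\hat P_i(k|k))\leq\rho^{-2k}+c\,\Ex[\rho^{-2\alpha}].\label{age}
\end{equation}
On the other hand, if each coordinate has an available measurement of age at most $h$, then
\begin{equation}
1+\Tr(P_i^*(k))\leq c\rho^{2h}.\label{fresh}
\end{equation}

\emph{2) The half-duplex line.} Let $n=2$, $\tau\geq2$ and $D=\lfloor H/\tau\rfloor-1$. Take nodes $0,\cdots,D$. Node $0$ measures the first coordinate, node $D$ measures the second, and the other nodes measure nothing. In round $r=1,2,\cdots$, each node $j\equiv r\pmod2$ hears $j-1$ at time $r\tau-1$ and $j+1$ at time $r\tau$, whenever these nodes exist. A measurement crosses the line within $(D+1)\tau\leq H$ steps, so the network has latency $H$.

Say that the walk visits the vertex $(j,r)$ if $j\equiv r\pmod2$ and $J_{r\tau+1}=j$. The next vertex is $(j-1,r-1)$, $(j+1,r-1)$ or $(j,r-2)$. Drawn as straight segments in the plane, these edges meet only at vertices.

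A \emph{leftward path} starts at a vertex $(D,r)$ and stops at its first vertex in column $0$, say $(0,r-D-\delta)$. We call $\delta$ its \emph{delay}. A step to the left is \emph{straight}, and each other step adds two to the delay. Rightward paths are defined symmetrically. Put $\theta=\rho^{-2\tau}$, and let $\delta=\infty$ if the walk never arrives.

The age $\alpha$ exceeds the age of the freshest available measurement from the far end by $\delta\tau$. So if $\Gamma<\infty$, then (\ref{age}) and (\ref{fresh}) imply
\begin{equation}
\Ex[\theta^\delta]\geq1/(c\Gamma)\label{delay}
\end{equation}
for all sufficiently late starting vertices, in both directions.

\emph{3) Two families of disjoint paths.} Take $\tau=\lceil H^{1/4}\rceil$ with $H$ large. We may assume $\ln\Gamma\leq4\sqrt{H\ln2\ln\rho}$. A path of delay $\delta\leq D$ has at most $2D$ steps, of which $\delta/2$ are not straight. There are at most $(4D)^{\delta/2}$ such paths from a given vertex. Let $W(\gamma)$ be the probability of a path $\gamma$, and put $\mu=2\tau\ln\rho-\frac12\ln(8D)>0$. Summing over even $\delta$ gives
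\[
\Ex[\theta^\delta]\leq\theta^D+2\max_\gamma W(\gamma)\exp(-\mu\delta(\gamma)).
\]
The term $\theta^D\leq\rho^{-H}$ is negligible in (\ref{delay}). Hence every late starting vertex has a path with $-\ln W+\mu\delta<\ln\Gamma+c$. Fix one such path for each starting vertex. With this constant $c$, put
\[
L=\ln\Gamma+c+2\mu,\qquad\ell=\delta+2,\qquad\zeta=\mu\ell/L.
\]
Every chosen path then satisfies
\begin{equation}
0<\zeta<1,\qquad-\ln W\leq L(1-\zeta).\label{budget}
\end{equation}
In particular, $\ell\leq\bar\ell\triangleq L/\mu=O(H^{1/4})$.

Along a leftward path, the even number $r-j$ decreases from its initial value $u$ to $u-\delta$. Attach the interval $(u-\ell,u]$ to the path. Let $U$ and $Z$ be large even integers. Take the chosen path with $u=U+Z$, then the one with initial value $u-\ell$, and continue until the intervals cover $(U,U+Z]$. These paths are vertex-disjoint, and their lengths $\ell$ sum to at most $Z+\bar\ell$. Construct a family of rightward paths in the same way, using $u'=r+j$. Primes will refer to this second family.

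\emph{4) Counting crossings.} Call a pair $(\gamma,\gamma')$ \emph{crossing} if $0<u'-u<2D$ throughout the product of their intervals. These products tile a set containing $(U,U+Z]^2$. Each product that meets the band $2\bar\ell<u'-u<2D-2\bar\ell$ belongs to a crossing pair. Comparing areas gives
\begin{equation}
\textstyle\sum_{\text{crossing}}\ell\ell'\geq(2D-4\bar\ell)(Z-2D).\label{area}
\end{equation}

For a crossing pair, the endpoint of $\gamma'$ is later than that of $\gamma$ in column $0$ and earlier in column $D$. By planarity, the paths share a vertex. A shared vertex has $2j=u'-u\in(0,2D)$, so neither path stops there. At the shared vertex with the smallest $r$, the paths leave by different edges. The probabilities $p$ and $p'$ of these edges satisfy $p+p'\leq1$, and Lemma A.3 gives
\begin{equation}
\frac{\zeta}{1-\zeta}\ln\frac1p+\frac{\zeta'}{1-\zeta'}\ln\frac1{p'}\geq8\zeta\zeta'\ln2.\label{pair}
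\end{equation}
Different pairs give different vertices, because each family is vertex-disjoint.

Sum (\ref{pair}) over all crossing pairs. By (\ref{budget}), each path contributes at most $L\zeta=\mu\ell$ to the left side. With (\ref{area}), this gives
\[
2\mu(Z+\bar\ell)\geq8\ln2\,(\mu/L)^2(2D-4\bar\ell)(Z-2D).
\]
Letting $Z\to\infty$ yields
\[
L^2\geq8\mu(D-2\bar\ell)\ln2=(16-o(1))H\ln2\ln\rho.
\]
Since $L=\ln\Gamma+O(H^{1/4})$ uniformly over the filters, (\ref{sharp}) follows.

\emph{5) A network for $n$ coordinates.} Index the coordinates modulo $n$, and put
\[
M=\Big\lfloor\sqrt{\tfrac{6H\ln\rho}{(n-1)\ln2}}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{H-2}{M}\Big\rfloor-2n.
\]
A \emph{route} is a pair $(a,g)$, where $a$ is a coordinate and $g\in\{1,\cdots,M\}^n$. It has its own start node and its own end node, and it passes through one relay node in each round $r=1,\cdots,nM$.

The \emph{position} of the route, and of its start node, is initially $g$. In round $r$, let $b\equiv r-a\pmod n$. The position increases by $e_b$ if $b\neq a$ and is unchanged otherwise, so its $a$th entry is always $g_a$. If the new position is $h$, the route uses the relay node named $(r,h,\{a,b\})$, whose position is $h$. A relay node serves at most two routes, one for each element of $\{a,b\}$.

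Start and relay nodes measure nothing. The end node of $(a,g)$ measures every coordinate except $a$. There are also $n$ sources, where source $a$ measures coordinate $a$, and one hub that measures the whole state. The graph has period $\Lambda=M\tau+2nM+2\leq H$. Apart from self-loops, its links are the following, with times taken modulo $\Lambda$.
\begin{itemize}
\item At time $0$, every node hears the hub. This ensures latency $H$.
\item At time $g_a\tau$, the start node of $(a,g)$ hears source $a$.
\item At times $M\tau+2r-1$ and $M\tau+2r$, a relay node of round $r$ hears the preceding nodes of its one or two routes, once each and one at a time.
\item At time $\Lambda-1$, an end node hears the last relay node of its route.
\end{itemize}

Fix one period. Positions do not decrease along links between start and relay nodes. Hence a measurement of coordinate $a$ can reach such a node with position $h$ only if it was taken no later than $h_a\tau$.

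Start the walk at the end node of $(a,g)$ at time $\Lambda-1$. At a shared relay node, the preceding node of the other route has position $h-e_a$, whose $a$th entry is $g_a-1$. The walk can therefore find a measurement of coordinate $a$ later than $(g_a-1)\tau$ only by retracing its own route, and it finds none later than $g_a\tau$. Let $W$ be the product, over the relay nodes of the route, of the probability of moving on to the route's preceding node. Then
\begin{equation}
\Ex[\rho^{-2\alpha}]\leq\rho^{-2(\Lambda-1-g_a\tau)}(W+\rho^{-2\tau}),\label{route}
\end{equation}
while (\ref{fresh}) holds with age $\Lambda-1-g_a\tau$.

At a shared relay node the two probabilities sum to at most one, so their product is at most $1/4$. Multiplying over all routes shows that some route has $W\leq2^{-\kappa}$, where $\kappa$ is the average number of shared nodes per route.

To estimate $\kappa$, consider a round $r\in((q-1)n,qn]$ with $b\neq a$. The route $(a,g)$ shares its relay node with $(b,g+\Delta)$ whenever the latter exists. Here $\Delta$ does not depend on $g$, has entries $\Delta_b=q$ and $\Delta_a=-q$, and has all other entries in $\{-1,0,1\}$. For each $a$ and $q$ there are $n-1$ such rounds. Thus
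\[
\kappa\geq(n-1)\Big(1-\frac1M\Big)^{n-2}\sum_{q=1}^M\Big(1-\frac qM\Big)^2,
\]
which is $(1-o(1))(n-1)M/3$.

The argument applies in every period, so (\ref{age}), (\ref{fresh}) and (\ref{route}) give $1/\Gamma\leq c(2^{-\kappa}+\rho^{-2\tau})$. By the choice of $M$ and $\tau$, both $\kappa\ln2$ and $2\tau\ln\rho$ are at least $(1-o(1))\sqrt{\frac23(n-1)H\ln2\ln\rho}$. This proves (\ref{general}).
\end{IEEEproof}

\begin{remark}
The lower bounds allow matrix gains chosen by a designer who knows the entire future of the network. For $n=2$, the local scalar weights (\ref{rule}) match the worst-case loss of that designer to leading order in the exponent. The lower bounds concern the reported covariance, which is the accuracy that a node can certify. The true error may be smaller.
\end{remark}

\section{The Periodic Time-Varying Case}
As observed in \cite{Hu}, a periodically convergent filter can be run from stored parameters, with no exchange of covariances. This section shows that the rule (\ref{rule}) admits such an implementation and examines how long its period must be.

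\subsection{Convergence analysis}
The convergence theorem of \cite{Hu} assumes an invertible plant and observability. A short direct proof is therefore given, based on the classical contraction idea for Riccati maps (cf.\ \cite{Bougerol}).

\begin{theorem}
Let the network have latency $H$, and let $\mathbb G(k+T)=\mathbb G(k)$ for all $k$, where $n\leq T\leq H$. Then the weights (\ref{rule}) are $T$-periodic for $k\geq H+T$. For each $i$ and $\vartheta$, the matrix $\hat P_i(lT+\vartheta|lT+\vartheta)$ converges geometrically as $l\to\infty$, and its limit does not depend on $P_0$.
\end{theorem}

\begin{IEEEproof}
For $k\geq H+T$, the selections depend only on the subspaces (\ref{local}). These are unchanged by the shift $(k,s)\mapsto(k+T,s+1)$, which adds $\nu$ to every score. So the weights are periodic.

Let $X_i(k)$ and $Y_i(k)$ be bounded positive definite solutions of the fused covariance recursion with the same weights. Choose $\beta\in(0,1)$ such that $Q\geq\beta(AYA^\tp+Q)$ for every matrix $Y$ in either solution. If $X_i(k)\leq\eta Y_i(k)$ for all $i$, with $\eta\geq1$, then
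\[
AX_i(k)A^\tp+Q\leq\eta'\big(AY_i(k)A^\tp+Q\big),
\]
where $\eta'=1+(1-\beta)(\eta-1)$. The update and the fusion preserve this inequality, so $X_i(k+1)\leq\eta'Y_i(k+1)$. Exchanging $X$ and $Y$ shows that their difference decays geometrically.

By (\ref{absolute}), the covariances of the filter are bounded. Comparing $\hat P_i(k|k)$ with $\hat P_i(k+T|k+T)$ proves convergence. Comparing two initial conditions proves independence of $P_0$.
\end{IEEEproof}

\subsection{Short periods and constant weights}
The first result shows that the weights may need a much longer period than the graph.

\begin{theorem}
Take the isotropic model with $n=2$ and the half-duplex line with $\tau=2$, whose graph has period four. Let $T$ be a multiple of four. All CI weights that are $T$-periodic from some time on satisfy
\[
\ln\Gamma\geq cH/T-c'.
\]
For $T\leq\sqrt H$, the rule (\ref{rule}) attains $\ln\Gamma=O(H/T)$.
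\end{theorem}

\begin{IEEEproof}
The last claim follows from (\ref{relative}). For the lower bound, a finite initial segment of the weights affects (\ref{delay}) only through paths whose delay tends to infinity with the starting time. So the weights may be taken periodic throughout.

Put $m=T/4$, so that the edge probabilities repeat every $2m$ rounds. Form $\lfloor(D-1)/m\rfloor$ disjoint blocks of $m$ consecutive interior columns. A straight leftward passage through a block has vertices $(j,u+j)$, and a straight rightward passage has vertices $(j,u'-j)$, with $u$ and $u'$ even. In the column $j\equiv(u'-u)/2\pmod m$, these vertices agree modulo the period, and the passages use different edges. Their probabilities therefore sum to at most one, whatever $u$ and $u'$ are.

Hence each block has a direction in which every straight passage has probability at most $1/2$. One direction has this property in at least half of the blocks. A first passage that is not straight adds at least two to the delay. Applying the Markov property at the first entry into each block gives, in that direction,
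\[
\Ex[\theta^\delta]\leq\big((1+\theta^2)/2\big)^{\lfloor(D-1)/m\rfloor/2}.
\]
Now use (\ref{delay}).
\end{IEEEproof}

The second result concerns a fully time-invariant system. The \emph{fixed line} has nodes $0,\cdots,H$, and each node hears its neighbors at all times. The plant has $A=A_0\oplus A_0$, $Q=Q_0\oplus Q_0$ and $P_0=I$. Node $0$ measures the first half of the state and node $H$ measures the second half, both with unit noise covariance. The other nodes measure nothing. This network has latency $H$.

\begin{theorem}
Consider the fixed line with $\rho>1$, with $H$ large, and with constant CI weights.

(a) For all such weights, $\Gamma\geq\exp(cH)$.

(b) Let $A_0=\rho$ and $Q_0=1$ be scalars, and let the weight of every link and self-loop be at least $\pi_l>0$. Put $\chi=\pi_l/(\rho^2+2)$. Then the true error satisfies
\[
\liminf_{k\to\infty}\Ex[\|x(k)-\hat x_H(k|k)\|^2]\geq c\chi^2\rho^{(2+\chi)H}.
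\]
\end{theorem}

\begin{IEEEproof}
(a) The walk (\ref{walk}) is a birth-and-death chain. Let $p_s(i,j)$ be its $s$-step transition probabilities. If it is irreducible, it is reversible with respect to a positive measure $m$. The Carne--Varopoulos bound \cite{Carne} then states that
\[
p_s(i,j)\leq2\sqrt{m_j/m_i}\exp\big(-|i-j|^2/(2s)\big).
\]
If it is reducible, one of the two ends cannot be reached from the other. In either case, after exchanging the ends if necessary,
\begin{equation}
p_s(H,0)\leq2\exp\big(-H^2/(2s)\big),\quad s\geq1.\label{carne}
\end{equation}
Also $p_s(H,0)=0$ for $s<H$.

Let $A_0\xi=\lambda\xi$ with $|\lambda|=\rho$ and $\|\mathrm{Re}\,\xi\|=1$. Apply Lemma A.2 to the trajectory whose first half is $\mathrm{Re}(\lambda^{t-k}\xi)$ and whose second half is zero. Splitting the resulting sum at $s=2H$ gives
\begin{align*}
\frac1{\Tr(\hat P_H(k|k))}&\leq c\rho^{-2k}+c\sum_{s\geq H}\rho^{-2s}p_s(H,0)\\
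&\leq c\rho^{-2k}+c\rho^{-2H}\big(\mathrm e^{-H/4}+\rho^{-2H}\big).
\end{align*}
Prediction from the latest available measurements gives $\Tr(P_H^*(k))\leq cH^{2n}\rho^{2H}$, and (a) follows.

(b) The two coordinates decouple. Let $\omega_i$ be the limit of the inverse reported variance of the first coordinate. It exists by \cite[Theorem 2]{Qian}, since the plant is invertible and observable and the weight matrix is primitive. The prediction and the measurement each contribute information at most one, so $\omega_i\leq2$. Define
\[
F_{ij}=\frac{\pi_{ji}\omega_j}{(\rho^2+\omega_j)\omega_i}.
\]
In the limit, the vector of fused errors in the first coordinate obeys
\[
\epsilon(k)=F\big(\rho\epsilon(k-1)+\mathbf 1w_1(k-1)\big)+\text{sensor noise},
\]
where $\mathbf 1$ is the all-ones vector. Thus the coefficient of $w_1(k-s-1)$ in the error of node $H$ tends to $\rho^s(F^{s+1}\mathbf 1)_H$.

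The rows $i\geq2$ of $F$ sum to one, and $F_{ii}\geq\chi$. Consider the chain with these rows, started at $H$ and stopped at node $1$. In $s=\lfloor(H-2)/(1-\chi/2)\rfloor$ steps, its expected number of moves is at most $s(1-\chi)$. By Markov's inequality, it reaches node $1$ in this time with probability at most $(1-\chi)/(1-\chi/2)\leq1-\chi/2$. Hence $(F^{s+1}\mathbf 1)_H\geq\chi/2$. Since the noises are independent, the limiting error variance is at least $\chi^2\rho^{2s}/4$, which proves (b).
\end{IEEEproof}

\begin{remark}
In the setting of (b), the optimal error is of order $\rho^{2H}$, and the periodic weights of Corollary 1 give a true error of at most $\rho^{2H}\exp(O(\sqrt H))$. So periodic weights reduce the true error by an exponential factor relative to constant weights with a fixed floor, although neither the plant nor the graph varies.
\end{remark}

\section{A Target Tracking Example}
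This section treats analytically the constant-velocity dynamics used in the simulations of \cite{Hu}, with unit sampling period. Place them on the fixed line, with
\[
A_0=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\Sigma(t)\triangleq\sum_{r=0}^{t-1}A_0^rQ_0(A_0^\tp)^r.
\]
Then $\|\Sigma(t)\|$ is of order $t^3$. The optimal error at an end node is at least $\Tr(\Sigma(H-1))\geq cH^3$ for $k\geq H$. With $T=H$, the bound (\ref{absolute}) gives $\Tr(\hat P_i(k|k))\leq cH^3$ at every node for $k\geq2H$. So at the worst node, the periodic filter is optimal up to a constant factor.

Now take any constant weights, with the ends named so that (\ref{carne}) holds. Put $t=\lfloor H^2/(16\ln H)\rfloor$ and let $k\geq t$. Let $y$ vanish up to time $k-t$. Then steer its first half to a unit leading eigenvector of $\Sigma(t)$ at time $k$, using the least energy $\sum_r\|y(r)-Ay(r-1)\|_{Q^{-1}}^2$. This energy is $1/\|\Sigma(t)\|$. Since $\Sigma(\cdot)$ is increasing, $\|y(r)\|\leq1$ throughout. Lemma A.2 and (\ref{carne}) give
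\[
1/\Tr(\hat P_H(k|k))\leq1/\|\Sigma(t)\|+2tH^{-8}\leq ct^{-3}.
\]
Every choice of constant weights therefore reports at least $cH^6/(\ln H)^3$ at one of the ends. Up to logarithms, this is the square of what periodic weights achieve.

\section{Conclusion}
For time-invariant plants with finitely many sensor types, this paper showed that CI with locally computed weights stays within a factor $\exp(O(\sqrt H))$ of the optimal distributed estimator on every network of known latency $H$. For unstable isotropic plants with at least two states, no conservative filter reports a smaller order of loss in the worst case, and for two states the constant in the exponent is exact. Line networks show that constant and short-period weights can be exponentially worse. Three questions remain open: the exact constant for $n\geq3$, the price of unknown correlations on fixed graphs, and the smallest true error attainable with time-varying weights.

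\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
The first lemma is a form of the optimality of CI for two estimates \cite{Reinhardt}.

\begin{lemma}
Suppose that $|\mathbb I_i(k)|\leq2$ for all $i$ and $k$. For every conservative filter there are weights as in Step 3 such that
\begin{equation}
\hat P_i(k|k)^{-1}\leq\textstyle\sum_j\pi_{ji}(k)P_j(k|k)^{-1}.\label{dominate}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The case of one input is immediate. Let the inputs be $P_1,P_2>0$ and the output be $\hat P$. If $y^\tp P_j^{-1}y\leq1$ for $j=1,2$, then $P_j\geq yy^\tp$. So $X_{12}=yy^\tp$ is admissible in Definition 2, and $G_1+G_2=I$ gives $\hat P\geq yy^\tp$. Hence $\hat P>0$, and by scaling,
\[
\max_{j=1,2}y^\tp(P_j^{-1}-\hat P^{-1})y\geq0\quad\text{for all }y.
\]
Yuan's lemma \cite{Yuan} states that if the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. This gives (\ref{dominate}).
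\end{IEEEproof}

\begin{lemma}
Suppose that (\ref{dominate}) holds at all nodes and times, as it does for CI. For any vectors $y(0),\cdots,y(k)$ and the walk (\ref{walk}),
\begin{multline*}
y(k)^\tp\hat P_i(k|k)^{-1}y(k)\leq\|y(0)\|_{P_0^{-1}}^2\\
+\sum_{t=1}^k\Big(\|y(t)-Ay(t-1)\|_{Q^{-1}}^2+\Ex\big[\|C_{J_t}y(t)\|_{R_{J_t}^{-1}}^2\big]\Big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
For $X>0$ and any vector $y$, completing the square gives
\[
y^\tp(AXA^\tp+Q)^{-1}y=\min_{y'}\big\{\|y'\|_{X^{-1}}^2+\|y-Ay'\|_{Q^{-1}}^2\big\}.
\]
Put $f_j(t)=y(t)^\tp\hat P_j(t|t)^{-1}y(t)$. Choosing $y'=y(t-1)$ and using (\ref{dominate}) yields
\begin{multline*}
f_l(t)\leq\|y(t)-Ay(t-1)\|_{Q^{-1}}^2\\
+\textstyle\sum_j\pi_{jl}(t)\big(f_j(t-1)+\|C_jy(t)\|_{R_j^{-1}}^2\big).
\end{multline*}
Iterate this inequality from $t=k$ down to $t=1$.
\end{IEEEproof}

\begin{lemma}
Inequality (\ref{pair}) holds for all $\zeta,\zeta'\in(0,1)$ and all $p,p'>0$ with $p+p'\leq1$.
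\end{lemma}

\begin{IEEEproof}
It suffices to treat $p'=1-p$. Put $a=-\ln p$, $a'=-\ln p'$, $y=\sqrt{(1-\zeta)\zeta'}$ and $y'=\sqrt{(1-\zeta')\zeta}$. The arithmetic-geometric mean inequality gives $y+y'\leq1$. By H\"older's inequality, the left side of (\ref{pair}) divided by $\zeta\zeta'$ is
\[
a/y^2+a'/(y')^2\geq\big(a^{1/3}+(a')^{1/3}\big)^3.
\]
At $p=1/2$ the right side equals $8\ln2$. It remains to show that $a^{1/3}+(a')^{1/3}$ is smallest there. Its derivative in $p$ has the sign of
\[
\psi(p)=\tfrac32\ln(p/p')+\ln a-\ln a'.
\]
The logarithmic mean is at most the arithmetic mean, so $p'/a\leq(1+p)/2$ and $p/a'\leq(1+p')/2$. Therefore
\[
pp'\,\frac{d\psi}{dp}=\frac32-\frac{p'}a-\frac p{a'}\geq0.
\]
Since $\psi(1/2)=0$, the minimum is at $p=1/2$.
\end{IEEEproof}

\end{document}
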